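# A Short Proof of a Concentration Inequality for Suprema of Empirical Processes with Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the concentration inequality of Amorino, Brownlees and Ghosh (2025) for suprema of empirical processes with $\beta$-mixing, sub-Weibull data. The original proof rests on a coupling theorem and on Latała's moment estimates. Ours uses neither. It bounds one quantity, the expected excess of the supremum over a threshold, by means of three short propositions that are proved in full. All tail orders $\alpha>0$ are covered by the same computation. The proof also gives explicit constants and removes the factor $T/n$ from the probability bound.

## 1 Introduction

Many guarantees in statistics and econometrics reduce to a bound on the supremum of an empirical process. Generic chaining (Talagrand, 2005) supplies such bounds in terms of the geometry of the parameter space. Amorino, Brownlees and Ghosh (2025), henceforth ABG, obtain a bound of this kind for data that may be both dependent and heavy-tailed.

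Their proof has three ingredients. A coupling theorem of Merlevède and Peligrad (2002) turns well-spaced subsamples into independent ones. A tail inequality for sub-Weibull sums controls the increments. Generic chaining then passes from the increments to the supremum. The second ingredient takes the most work. It goes through symmetrization, a moment inequality for Rademacher sums and the theorem of Latała (1997), whose Orlicz functional has to be estimated separately for $\alpha<1$ and $\alpha\ge1$.

This paper proves the same theorem from first principles. There are three simplifications.

- **Sub-Weibull sums.** We expand an even power and mark two occurrences of each index. This gives the required bound in a few lines, for all $\alpha>0$ at once.
- **Dependence.** We exchange the observations one at a time for copies that are independent of the whole sample. The cost of an exchange is read off a Jordan decomposition, so no coupled sequence has to be constructed.
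- **Assembly.** We bound $\mathbb E(S-a)_+$, where $S$ is the supremum and $a$ is a threshold. The function $(x-a)_+$ is Lipschitz, which permits the exchanges, and convex, which replaces the union bound over subsamples. Moments enter the chaining directly, and Markov's inequality is applied once, at the end.

Our argument draws on three lines of earlier work. The first concerns sub-Weibull sums. Up to its constant, our moment bound is known: see Kuchibhotla and Chakrabortty (2022, Theorem 3.1), who use Latała's theorem, and the earlier estimates of Gluskin and Kwapień (1995) and Hitczenko, Montgomery-Smith and Oleszkiewicz (1997). Shen and Lv (2026) treat $\alpha\ge1$ through moment generating functions, which may be infinite when $\alpha<1$. Expanding an even moment is a classical device, used for instance by Schudy and Sviridenko (2011, Appendix A). What we add is a short way to sum the expansion for every $\alpha$.

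The second concerns chaining, where we claim no new idea. Intersecting two sequences of partitions is due to Talagrand (2005); see also Dirksen (2015, Theorem 3.5) and, for arbitrary tail orders, Hu and Simchi-Levi (2026). Measuring the $k$-th link in $L_p$ with $p$ of order $2^k$ follows Latała and Tkocz (2015) and Mendelson (2016).

The third concerns dependence. Successive replacement goes back to Lindeberg (1922), and Proposition 4.1 below is a variant, for unbounded functions, of the comparison lemmas of Eberlein (1984) and Yu (1994). We split the sample into residue classes as ABG do, and recombine the classes by convexity as in Hoeffding (1963, Section 5). Deriving tail bounds from $(x-a)_+$ is also a known device (e.g. Bentkus, 2004).

Section 2 states the assumptions and the theorem. Section 3 records a consequence for empirical risk minimization. Section 4 proves the theorem from three propositions, and Section 5 concludes. The remaining proofs are in Appendix A.

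## 2 Basic Framework, Assumptions and Main Result

Let $\{Z_t\}$ be a sequence of random vectors with values in $\mathcal Z\subset\mathbb R^d$, not necessarily stationary. Let $g_\theta:\mathcal Z\to\mathbb R$, $\theta\in\Theta$, be measurable functions such that each $g_\theta(Z_t)$ is integrable. For a nonempty $I\subset\{1,\dots,T\}$ put
$$
S_I=\sup_{\theta\in\Theta}\Big|\frac1{|I|}\sum_{t\in I}\big(g_\theta(Z_t)-\mathbb Eg_\theta(Z_t)\big)\Big| .
$$
The object of interest is $S=S_{\{1,\dots,T\}}$. As in ABG, the empirical process is taken to be separable, so $S$ is almost surely a supremum over a fixed countable subset of $\Theta$.

Fix $\alpha>0$ and write $\|X\|_{\psi_\alpha}=\inf\{c>0:\mathbb E\exp(|X/c|^\alpha)\le2\}$. The two assumptions are those of ABG.

**A.1 (Increment condition).** *There are a distance $d_\Theta$ on $\Theta$, a point $\theta_0\in\Theta$ and a constant $C_\Theta>0$ such that, for $t=1,\dots,T$:*

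*(i) $\|g_{\theta_1}(Z_t)-g_{\theta_2}(Z_t)-\mathbb E(g_{\theta_1}(Z_t)-g_{\theta_2}(Z_t))\|_{\psi_\alpha}\le C_\Theta d_\Theta(\theta_1,\theta_2)$ for all $\theta_1,\theta_2\in\Theta$;*

*(ii) $\|g_{\theta_0}(Z_t)-\mathbb Eg_{\theta_0}(Z_t)\|_{\psi_\alpha}\le C_\Theta$.*

**A.2 (Coupling condition).** *There are a distance $d_{\mathcal Z}$ on $\mathcal Z$ and constants $r\ge1$, $s>0$, $C_{\mathcal Z}>0$ such that, for $t=1,\dots,T$:*

*(i) $(\mathcal Z,d_{\mathcal Z})$ is Polish;*

*(ii) $\mathbb E\sup_\theta|g_\theta(Z)-g_\theta(Z^*)|\le\|d_{\mathcal Z}(Z,Z^*)\|_{L_r}$ whenever $Z$ and $Z^*$ both have the law of $Z_t$;*

*(iii) $\|d_{\mathcal Z}(Z_t,z)\|_{L_{r+s}}\le C_{\mathcal Z}$ for some $z\in\mathcal Z$.*

We need A.2(i) only for the joint measurability of $d_{\mathcal Z}$.

The complexity of $\Theta$ is measured by Talagrand's functional. A sequence $\{\mathcal A_k\}_{k\ge0}$ of successively finer partitions of $\Theta$ is admissible if $\mathcal A_0=\{\Theta\}$ and $|\mathcal A_k|\le2^{2^k}$. Let $A_k(\theta)$ be the cell of $\mathcal A_k$ containing $\theta$, and let $\Delta$ denote the $d_\Theta$-diameter. Then
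$$
\gamma_\alpha(\Theta)=\inf_{\{\mathcal A_k\}\text{ admissible}}\ \sup_{\theta\in\Theta}\ \sum_{k\ge0}2^{k/\alpha}\Delta(A_k(\theta)).
$$

Dependence is measured by the nonincreasing coefficients
$$
\beta(l)=\sup\ \frac12\sum_{i,j}\big|\mathbb P(U_i\cap V_j)-\mathbb P(U_i)\mathbb P(V_j)\big| .
$$
The supremum runs over all $t$ and all finite partitions $\{U_i\}\subset\sigma(Z_u:u\le t)$ and $\{V_j\}\subset\sigma(Z_u:u\ge t+l)$ of the sample space. If random vectors $U$ and $V$ are measurable for these two $\sigma$-algebras respectively, then
$$
\big|\mathbb P_{(U,V)}(E)-(\mathbb P_U\otimes\mathbb P_V)(E)\big|\le\beta(l)\quad\text{for every measurable }E. \tag{1}
$$
Indeed, the definition gives (1) for finite unions of rectangles, and the monotone class theorem gives the rest.

Throughout we write
$$
\bar\alpha=\max\{\alpha,1\},\qquad q=\frac{s}{r(r+s)}=\frac1r-\frac1{r+s},\qquad K_\alpha=e\,(2/\alpha)^{1/\alpha}.
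$$

**Theorem 2.1 (Concentration).** *Assume A.1 and A.2, and let $C_\alpha=6K_\alpha\max\{2,4^{1/\alpha}\}$. For all $n\in\{1,\dots,T\}$, $\varepsilon_1\ge2$ and $\varepsilon_2>0$, the event*
$$
S\ge C_\alpha C_\Theta\Big(\frac{1+\gamma_2(\Theta)}{\sqrt n}\,\varepsilon_1^{1/2}+\frac{1+\gamma_\alpha(\Theta)}{n^{1/\bar\alpha}}\,\varepsilon_1^{1/\alpha}\Big)+C_{\mathcal Z}\varepsilon_2 \tag{2}
$$
*has probability at most*
$$
\exp(-\varepsilon_1)+\frac4{\varepsilon_2}\,\beta^q\big(\lfloor T/n\rfloor\big). \tag{3}
$$

We make two remarks. First, Theorem 2.1 of ABG bounds the probability of the same event, with $C_\alpha$ unspecified, by
$$
5\,\frac Tn\exp(-\varepsilon_1)+\frac Tn\,\frac8{\varepsilon_2}\,\beta^q\big(\lfloor T/(n+1)\rfloor\big).
$$
This exceeds (3), because $T/n\ge1$ and $\beta$ is nonincreasing. Their theorem therefore follows for all values of the parameters.

Second, we have made two conventions explicit. The power printed in ABG as $n^{1/\alpha\vee1}$ is $n^{1/(\alpha\vee1)}$, as their Proposition 4.2 shows. The requirement $\mathcal A_0=\{\Theta\}$ is Talagrand's, and their chaining proof uses it. Without it both functionals would vanish on a two-point set, however distant the points, and the inequality would fail even for independent data.

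## 3 Application to Statistical Learning Theory

Removing the factor $T/n$ lowers the mixing rate needed for empirical risk minimization. Let $Z_t=(Y_t,X_t')'$ be stationary, and let $g_\theta(Z_t)=(Y_t-f_\theta(X_t))^2$ be the loss of a prediction rule $f_\theta$. Put $R(\theta)=\mathbb Eg_\theta(Z_t)$, and let $\hat\theta$ minimize $\sum_{t=1}^Tg_\theta(Z_t)$ over $\Theta$. For their regression models, ABG verify A.1 and A.2 with $\alpha=1$ and $r=s=2$.

**Corollary 3.1.** *Assume A.1 and A.2 with $\alpha=1$ and $r=s=2$. Let $\beta(l)\le l^{-\zeta}$ for some $\zeta>0$ and all $l\ge1$, and suppose $n=\lfloor T^{\zeta/(\zeta+6)}\rfloor\ge8$. With probability at least $1-5/n$,*
$$
R(\hat\theta)\le\inf_{\theta\in\Theta}R(\theta)+96e\,C_\Theta\Big((1+\gamma_2(\Theta))\sqrt{\frac{\log n}n}+(1+\gamma_1(\Theta))\frac{\log n}n\Big)+\frac{2^{1+\zeta/4}C_{\mathcal Z}}{\sqrt n}.
$$

By comparison, Proposition 3.1 of ABG requires $\zeta>4$, and its effective sample size $n$ has the smaller exponent $(\zeta-4)/(\zeta+2)$.

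## 4 Proof of Theorem 2.1

Define $a>0$ by writing the right side of (2) as $2a+C_{\mathcal Z}\varepsilon_2$. We may assume $a<\infty$. Otherwise (2) is a null event, since Jensen's inequality and A.2 for independent copies give $\mathbb ES\le2C_{\mathcal Z}$.

Let $M=\lfloor T/n\rfloor\ge1$. We shall show that
$$
\mathbb E(S-a)_+\le a\,e^{-\varepsilon_1}+4C_{\mathcal Z}\,\beta^q(M). \tag{4}
$$
Passing to a subset of $\Theta$ that contains $\theta_0$ preserves the assumptions and does not increase $a$. By separability and monotone convergence, it is thus enough to prove (4) for finite $\Theta$.

We first deal with dependence. Let $Z_1^*,\dots,Z_T^*$ be independent of each other and of the data, with $Z_t^*$ distributed as $Z_t$. Define $S_I^*$ like $S_I$, with $Z_t^*$ in place of $Z_t$.

**Proposition 4.1 (Replacement).** *Assume A.2, with $\Theta$ finite. If distinct elements of $I$ differ by at least $M$, then*
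$$
\mathbb E(S_I-a)_+\le\mathbb E(S_I^*-a)_++4C_{\mathcal Z}\,\beta^q(M).
$$

Next we need the moments of an average of independent variables.

**Proposition 4.2 (Moments).** *Let $X_1,\dots,X_m$ be independent and centered, with $\|X_i\|_{\psi_\alpha}\le c$. For every even integer $p\ge2$,*
$$
\Big\|\frac1m\sum_{i=1}^mX_i\Big\|_{L_p}\le K_\alpha\,c\,\max\Big\{\sqrt{\frac pm},\ \frac{p^{1/\alpha}}{m^{1/\bar\alpha}}\Big\}.
$$

Chaining turns these moments into a bound on the expected excess.

**Proposition 4.3 (Generic Chaining).** *Assume A.1, with $\Theta$ finite. If $|I|\ge n$, then $\mathbb E(S_I^*-a)_+\le a\,e^{-\varepsilon_1}$.*

To finish, split $\{1,\dots,T\}$ into its residue classes $I_1,\dots,I_M$ modulo $M$. Each has at least $n$ elements, because $nM\le T$. The triangle inequality and convexity give
$$
(S-a)_+\le\sum_{j=1}^M\frac{|I_j|}T\,(S_{I_j}-a)_+ .
$$
The weights sum to one, so Propositions 4.1 and 4.3 yield (4). By Markov's inequality,
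$$
\mathbb P(S\ge2a+C_{\mathcal Z}\varepsilon_2)\le\frac{a\,e^{-\varepsilon_1}+4C_{\mathcal Z}\beta^q(M)}{a+C_{\mathcal Z}\varepsilon_2}\le e^{-\varepsilon_1}+\frac{4\beta^q(M)}{\varepsilon_2}.\qquad\blacksquare
$$

## 5 Conclusion

The inequality of ABG follows from a counting argument for even moments, standard chaining and a replacement of one observation at a time. Neither a coupling theorem nor general moment estimates for independent sums are needed. Working with the expected excess also shows that the factor $T/n$ came from the union bound and can be dropped.

## A Appendix

### A.1 Proofs for Section 3

**Proof of Corollary 3.1.** Since $T/n\ge n^{6/\zeta}\ge1$, we have $\lfloor T/n\rfloor\ge n^{6/\zeta}/2$. Here $q=1/4$, so $\beta^q(\lfloor T/n\rfloor)\le2^{\zeta/4}n^{-3/2}$. With $\varepsilon_1=\log n\ge2$ and $\varepsilon_2=2^{\zeta/4}n^{-1/2}$, the bound (3) is at most $5/n$. It remains to note that $R(\hat\theta)-\inf_\theta R(\theta)\le2S$ and $C_1=48e$. $\square$

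### A.2 Proofs for Section 4

**Proof of Proposition 4.1.** Let $I=\{t_1<\dots<t_m\}$ and write $(S_I-a)_+=F(Z_{t_1},\dots,Z_{t_m})$. Changing one argument of $F$ from $x$ to $y$ changes its value by at most $\rho(x,y)/m$, where $\rho(x,y)=\max_\theta|g_\theta(x)-g_\theta(y)|$. Put
$$
H_i=(Z_{t_1},\dots,Z_{t_i},Z^*_{t_{i+1}},\dots,Z^*_{t_m}),\qquad D_i=\mathbb EF(H_i)-\mathbb EF(H_{i-1}).
$$
By telescoping, it suffices to show $D_i\le4C_{\mathcal Z}\beta^q(M)/m$ for $i=1,\dots,m$.

Fix $i$ and write points of $\mathcal Z^m$ as $(w,v)$, where $v$ is the $i$-th coordinate and $w$ collects the others. The laws $P$ of $H_i$ and $Q$ of $H_{i-1}$ have the same $w$-marginal and the same $v$-marginal $\mu$. Their distance $\delta=\sup_E|P(E)-Q(E)|$ is at most $\beta(M)$ by (1), since the last $m-i$ coordinates form a common independent factor. If $\delta=0$, then $D_i=0$. Otherwise the Jordan decomposition reads
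$$
P-Q=\delta(P_+-P_-),
$$
where $P_\pm$ are probability measures with $\delta P_+\le P$ and $\delta P_-\le Q$. It follows that $P_+$ and $P_-$ also share both marginals, and that their $v$-marginal $\lambda$ satisfies $\delta\lambda\le\mu$.

Take independent $(W_+,V_+)\sim P_+$ and $(W_-,V_-)\sim P_-$. Then $(W_+,V_-)$ and $(W_-,V_+)$ have the same law, so
$$
D_i=\delta\,\mathbb E\big[F(W_+,V_+)-F(W_+,V_-)\big]+\delta\,\mathbb E\big[F(W_-,V_+)-F(W_-,V_-)\big]\le\frac{2\delta}m\,\mathbb E\rho(V_+,V_-).
$$
All terms are integrable because, for finite $\Theta$, $F$ is bounded by a sum of integrable functions of single coordinates.

Now add to $\delta\,\lambda\otimes\lambda$ the measure $\mu-\delta\lambda$ placed on the diagonal of $\mathcal Z^2$, where $\rho$ and $d_{\mathcal Z}$ vanish. The result is a probability measure with both marginals equal to $\mu$. Applying A.2(ii) to it, and then using $\lambda\le\mu/\delta$ and A.2(iii), we get
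$$
\delta\,\mathbb E\rho(V_+,V_-)\le\delta^{1/r}\|d_{\mathcal Z}(V_+,V_-)\|_{L_r}\le2\delta^{1/r}\|d_{\mathcal Z}(V_+,z)\|_{L_{r+s}}\le2C_{\mathcal Z}\,\delta^{\frac1r-\frac1{r+s}}.
$$
Hence $D_i\le4C_{\mathcal Z}\delta^q/m\le4C_{\mathcal Z}\beta^q(M)/m$. $\square$

**Proof of Proposition 4.2.** By scaling take $c=1$, so that $\mathbb E\exp(|X_i|^\alpha)\le2$. Put $\kappa=(2/\alpha)^{1/\alpha}$ and $b=\max\{\sqrt{mp},\,m^{1-1/\bar\alpha}p^{1/\alpha}\}$. We must show that $\mathbb E(\sum_iX_i)^p\le(e\kappa b)^p$.

Expand the power into products $X_{i_1}\cdots X_{i_p}$. A product in which some index occurs exactly once has mean zero. Every other product arises at least once from the following choices: a set $J$ of $j\le p/2$ indices; two positions for each index of $J$, in at most $(p^2/2)^j$ ways; and an index of $J$ for each of the $p-2j$ positions left. Therefore
$$
\mathbb E\Big(\sum_{i=1}^mX_i\Big)^p\le\sum_{j=1}^{p/2}\Big(\frac{p^2}2\Big)^j\sum_{|J|=j}\mathbb E\Big[\Big(\prod_{i\in J}X_i^2\Big)\Big(\sum_{i\in J}|X_i|\Big)^{p-2j}\Big]. \tag{5}
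$$
Fix $J$ and let $Y=\sum_{i\in J}|X_i|^\alpha$. Independence gives $\mathbb Ee^Y\le2^j$. The usual comparison of $\ell_1$ with $\ell_\alpha$ gives $\sum_{i\in J}|X_i|\le m^{1-1/\bar\alpha}Y^{1/\alpha}$. From $x\le e^{x/2}$ we have $y^u\le u^ue^{y/2}$ for $y,u\ge0$, with $0^0=1$. Taking $u=2/\alpha$ and $u=(p-2j)/\alpha$ in turn,
$$
\prod_{i\in J}X_i^2\le\kappa^{2j}e^{Y/2},\qquad\Big(\sum_{i\in J}|X_i|\Big)^{p-2j}\le(\kappa b)^{p-2j}e^{Y/2}.
$$
So each expectation on the right of (5) is at most $2^j\kappa^pb^{p-2j}$. There are at most $m^j/j!$ sets $J$ of size $j$, and $mp\le b^2$. Thus
$$
\mathbb E\Big(\sum_{i=1}^mX_i\Big)^p\le(\kappa b)^p\sum_{j\ge1}\frac1{j!}\Big(\frac{mp^2}{b^2}\Big)^j\le(\kappa b)^pe^p.\qquad\square
$$

**Proof of Proposition 4.3.** Let $X_\theta=|I|^{-1}\sum_{t\in I}(g_\theta(Z_t^*)-\mathbb Eg_\theta(Z_t))$. Since $\Theta$ is finite, the infima defining $\gamma_2(\Theta)$ and $\gamma_\alpha(\Theta)$ are attained by admissible sequences $\{\mathcal B_k\}$ and $\{\mathcal C_k\}$ that eventually consist of singletons. Select one point in each nonempty set $B\cap C$ with $B\in\mathcal B_k$ and $C\in\mathcal C_k$, taking $\theta_0$ when $k=0$. Let $\pi_k(\theta)$ be the point selected in $B_k(\theta)\cap C_k(\theta)$. Then
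$$
X_\theta=\sum_{k\ge0}\xi_k(\theta),\qquad\text{where }\ \xi_0(\theta)=X_{\theta_0},\quad\xi_{k+1}(\theta)=X_{\pi_{k+1}(\theta)}-X_{\pi_k(\theta)}.
$$
The partitions are nested, so $\xi_k(\theta)$ depends on $\theta$ only through $B_k(\theta)$ and $C_k(\theta)$. Hence there are at most $4^{2^k}$ different variables $\xi_k(\theta)$ at level $k$.

Let $p_k$ be the least even integer with $p_k\ge\varepsilon_1+2^{k+1}$. As $\varepsilon_1\ge2$, we have $p_0\le4\varepsilon_1$ and $p_{k+1}\le4\varepsilon_12^k$. Both $\pi_k(\theta)$ and $\pi_{k+1}(\theta)$ lie in $B_k(\theta)\cap C_k(\theta)$, so A.1(i), Proposition 4.2 and $|I|\ge n$ give
$$
\|\xi_{k+1}(\theta)\|_{L_{p_{k+1}}}\le K_\alpha C_\Theta\Big(\frac{(4\varepsilon_1)^{1/2}}{\sqrt n}\,2^{k/2}\Delta(B_k(\theta))+\frac{(4\varepsilon_1)^{1/\alpha}}{n^{1/\bar\alpha}}\,2^{k/\alpha}\Delta(C_k(\theta))\Big).
$$
By A.1(ii), $\|\xi_0(\theta)\|_{L_{p_0}}$ obeys the same bound with $2^{k/2}\Delta(B_k(\theta))$ and $2^{k/\alpha}\Delta(C_k(\theta))$ replaced by $1$. Summing, and recalling the definition of $a$,
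$$
\sum_{k\ge0}3\|\xi_k(\theta)\|_{L_{p_k}}\le a\quad\text{for every }\theta. \tag{6}
$$

Put $R_k=\max_\theta\big\{|\xi_k(\theta)|/(3\|\xi_k(\theta)\|_{L_{p_k}})\big\}$, with $0/0=0$. By (6),
$$
S_I^*\le a\sup_kR_k\le a\Big(1+\sum_{k\ge0}R_k^{p_k}\Big).
$$
Bounding each maximum by the sum over its different terms, we conclude that
$$
\mathbb E(S_I^*-a)_+\le a\sum_{k\ge0}4^{2^k}3^{-p_k}\le a\,3^{-\varepsilon_1}\sum_{k\ge0}(4/9)^{2^k}\le a\,e^{-\varepsilon_1}.\qquad\square
$$
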